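# Swapping Steiner points is an approximation scheme in Euclidean, doubling and minor-free metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the classical local search for Steiner tree, which adds and removes at most $s$ Steiner points and recomputes a minimum spanning tree. We prove that it is a polynomial-time approximation scheme on worst-case inputs in (1) Euclidean space of bounded dimension, (2) doubling metrics, and (3) planar and minor-free graphs with arbitrary edge lengths. Such a guarantee was previously known for random points in a square. Swaps of size $2^{O(1/\varepsilon)}$ suffice. In settings (2) and (3) this is optimal: the locality gap is $1+\Theta(1/\log s)$. For a class of graphs with arbitrary lengths, the gap tends to 1 if and only if the class excludes a minor.

## 1 Introduction

The Steiner tree problem asks for a shortest network connecting a given set of terminals. A solution is determined by its branching points, so an obvious heuristic is to change a few of them at a time while this shortens the network. Versions of this heuristic have been used since the early 1990s [Min90, KR92, UW12].

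The known approximation schemes look nothing like it, and each is built for one kind of metric. Arora [Aro98] and Mitchell [Mit99] use recursive dissections of Euclidean space. Borradaile, Klein and Mathieu [BKM09] use a spanner tailored to planar graphs. The schemes for doubling metrics use hierarchies of nets [CHJ18, BG21]. For minor-free graphs a scheme was found only recently, by Le [Le26]. It is randomized and relies on the Robertson–Seymour decomposition. All of these end in a dynamic program.

For clustering the picture is simpler. Cohen-Addad, Klein and Mathieu [CKM16] showed that a single local search is an approximation scheme for $k$-means and $k$-median in both Euclidean and minor-free metrics. Friggstad, Rezapour and Salavatipour [FRS16] showed the same for doubling metrics. It is natural to ask whether this extends to network design.

The evidence so far has been mixed. Cohen-Addad and Mathieu [CM15] proved that local search is near-optimal for Steiner tree and for the traveling salesman problem on *uniformly random* points in the unit square. Their worst-case bound has an additive error of order $\varepsilon\sqrt n$, which can far exceed the optimum. They showed that the randomness assumption is necessary for the traveling salesman problem, and left the worst case of Steiner tree undecided.

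In this paper we show that Steiner tree needs no such assumption. One heuristic, which sees only the distances, is an approximation scheme in all the settings above. We also determine how large its swaps must be.

### 1.1 Results

Let $G=(V,E)$ be a connected $n$-vertex graph with nonnegative edge lengths and shortest-path distance $\mathrm{dist}$. A finite metric space is treated as a complete graph. Let $R\subseteq V$ be a set of at least two terminals.

A *Steiner tree* is a subtree $T$ of $G$ that contains $R$ and has all its leaves in $R$. Its length is $\mathrm{cost}(T)$, and the minimum is $\mathrm{OPT}$. We write $\mathrm{key}(T)$ for the set of nonterminals of degree at least three in $T$.

For $S\subseteq V\setminus R$, let $\mathrm{mst}(R\cup S)$ be the weight of a minimum spanning tree of $R\cup S$ under $\mathrm{dist}$. Expand the edges of that tree into shortest paths, take a spanning tree of their union, and repeatedly prune nonterminal leaves. The result is a Steiner tree $\mathrm{Tree}(S)$ of cost at most $\mathrm{mst}(R\cup S)$.

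> **Algorithm 1: Local search for Steiner tree**
>
> **Input:** $G$, $R$, an accuracy $0<\varepsilon\le 1$, a swap size $s$.
>
> 1. $T\leftarrow \mathrm{Tree}(\emptyset)$.
> 2. While some $S$ has $|S\,\triangle\,\mathrm{key}(T)|\le s$ and $\mathrm{mst}(R\cup S)<(1-\frac{\varepsilon}{10n})\,\mathrm{cost}(T)$, set $T\leftarrow\mathrm{Tree}(S)$.
> 3. Output $T$.

The first tree costs at most $2\,\mathrm{OPT}$, so there are $O(n/\varepsilon)$ iterations. Each takes time $n^{s+O(1)}$. Our guarantees use only the stopping condition, and not the first tree or the order of the moves.

**Theorem 1.1 (Doubling metrics).** *For every $d\ge1$ and $0<\varepsilon\le1$ there is an $s=2^{O(d/\varepsilon+d^2)}$ with the following property. In any finite metric of doubling dimension at most $d$, every Steiner tree at which Algorithm 1 would stop costs at most $(1+\varepsilon)\mathrm{OPT}$.*

Call $T$ *$s$-locally optimal* if $\mathrm{mst}(R\cup S)\ge\mathrm{cost}(T)$ whenever $|S\,\triangle\,\mathrm{key}(T)|\le s$. The *locality gap* of a class of instances is the supremum of $\mathrm{cost}(T)/\mathrm{OPT}$ over such trees.

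**Corollary 1 (Euclidean spaces).** *In $\mathbb R^d$ with any norm, and with Steiner points allowed anywhere, the locality gap is at most $1+\varepsilon$ for some $s=2^{O(d/\varepsilon+d^2)}$.*

To see this, apply Theorem 1.1 to the vertices of a locally optimal tree and an optimal tree. They form a finite metric of doubling dimension $O(d)$.

To get polynomial time in Euclidean space, let $V$ consist of $R$ and a grid of spacing $\varepsilon\,\mathrm{diam}(R)/(2|R|\sqrt d)$ covering the bounding box of $R$. An optimal tree has at most $2|R|$ edges, so moving its Steiner points to the grid costs at most $\varepsilon\,\mathrm{OPT}$.

**Theorem 1.2 (Graphs).** *For every $h\ge4$ and $0<\varepsilon\le1$ there is an $s=h^3\,2^{O(1/\varepsilon)}$ with the following property. In any $K_h$-minor-free graph with nonnegative edge lengths, every Steiner tree at which Algorithm 1 would stop costs at most $(1+\varepsilon)\mathrm{OPT}$.*

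The resulting scheme is deterministic. The only substantial fact about excluded minors in its analysis is the separator theorem. Together with the lower bounds of Section 2.3, the two theorems give the following.

**Corollary 2.** *As $s\to\infty$, the locality gap is $1+\Theta(1/\log s)$ in planar graphs, in $K_h$-minor-free graphs for fixed $h\ge5$, and in metrics of doubling dimension at most $d$ for fixed $d\ge5$.*

**Corollary 3.** *Consider any class of connected graphs, with arbitrary lengths and terminals. Its locality gap tends to 1 as $s\to\infty$ if and only if the class excludes some minor.*

### 1.2 Related work

In general graphs Steiner tree is APX-hard [BP89], and Byrka et al. [BGRS13] gave a $(\ln4+\varepsilon)$-approximation. Traub and Zenklusen [TZ22] reached the same ratio by a local search guided by an auxiliary potential. Groß et al. [G+18] used a potential to obtain a constant ratio for Steiner forest. Algorithm 1 uses the true objective.

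The specialized schemes cited above are faster than Algorithm 1, and we do not claim the existence of approximation schemes in these settings as new. Our contribution is that every local optimum of the plain heuristic is near-optimal, together with the optimal trade-off between swap size and accuracy.

The analysis of local search through separators goes back to Chan and Har-Peled [CH12] and Mustafa and Ray [MR10], for unweighted problems. In [CKM16] the metric is weighted, but all centers count equally. Lee, Sviridenko and Vondrák [LSV13] showed that local search is an approximation scheme for unweighted matroid parity, a relative of Steiner tree with three-terminal components.

## 2 Techniques

### 2.1 $r$-divisions, one scale at a time

We start from the plan of [CKM16]. Contract the union of a local and a global optimum to a minor, cut the minor into small regions by an $r$-division [Fre87], and exchange the two solutions one region at a time. For trees this plan meets two obstacles. A division bounds the *number* of boundary elements, but those few elements may carry most of the length. Moreover, an exchange can disconnect the tree.

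We therefore split lengths into bands $(w,W]$ of large ratio $W/w$, and build a separate division for each band. Removing $m$ edges from a tree leaves only $m+1$ components. So however many short edges the optimum uses, at most $m$ of them are needed in a repair. We can pay $O(w)$ per removed edge and treat all short edges as contracted. Each long edge pays $O(W)$ to be treated as boundary. If the bands are shifted at random, both charges are an $O(1/\log(W/w))$ fraction of the total length.

Randomly shifted weight classes are a familiar device. Singer and Thiery [ST25] use them within a local search for weighted matroid intersection. Here they appear only in the analysis.

In a doubling metric, contraction destroys the geometry, and a path of short edges may cross region boundaries in every band. We cut along spheres around smallest heavy balls, as in Har-Peled's separator proof [Har11]. We charge the crossings to the decrease in the length of the optimal tree when it is measured at coarser resolution. This decrease telescopes over the bands. The charge plays the role of patching in [Aro98] and of the removal of dense balls in [BGK16].

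### 2.2 Branches

Single edges are the wrong unit for this argument, because a short edge between Steiner points can be far from every terminal. We instead cut each tree into paths called branches. Each branch acts as one edge of a spanning tree on vertices common to both solutions. The idea of following disjoint paths down to terminals comes from the work of Borchers and Du on restricted Steiner trees [BD97]. By following the shortest such paths, we incur the loss from restriction and the loss from banding at the same thresholds. This is what yields the optimal rate.

### 2.3 Tightness of the results

**Proposition 2.1.** *For every $s\ge2$ there is a planar graph, whose metric has doubling dimension at most 5, with an $s$-locally optimal tree of cost at least $\big(1+\frac{1}{2\lceil\log_2 4s\rceil}\big)\mathrm{OPT}$.*

Thus swaps of size $1/\varepsilon^{O(1)}$, which suffice for clustering in planar graphs, do not suffice here. The example is not Euclidean. We do not know whether smaller swaps suffice in $\mathbb R^d$ with unrestricted Steiner points.

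**Proposition 2.2.** *If every graph is a minor of some member of a class of connected graphs, then the locality gap of the class is at least $9/8$ for every $s$.*

Both propositions are proved in Section 7.

## 3 Preliminaries

Throughout Sections 3–6, $L$ is a Steiner tree, $O$ is an optimal Steiner tree, and $M=\mathrm{cost}(L)+\mathrm{cost}(O)$. The vertices of $A=V(L)\cap V(O)$ are called *anchors*. Note that $R\subseteq A$.

### 3.1 Branches

Root $L$ and $O$ at the same terminal. The following definitions apply to each $T\in\{L,O\}$ separately.

The *height* $\mathrm{ht}(x)$ of a vertex is the least distance in $T$ from $x$ to an anchor in the subtree of $x$. Every non-anchor has a child. It selects one child through which its height is attained. Following selected children from $x$ until the first anchor leads to a vertex $\mathrm{foot}(x)$. An anchor is its own foot.

The vertices whose foot is a given anchor $v$ form a path going up from $v$. If $v$ is not the root, extend this path upward by one more edge. The result is a *branch* $b$, with foot $v$, highest vertex $\mathrm{top}(b)$ and length $\|b\|$.

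The *ends* of $b$ are the two anchors $v$ and $\mathrm{foot}(\mathrm{top}(b))$. If $\mathrm{top}(b)$ is not an anchor, it is an interior vertex of another branch, the *parent* of $b$. The foot of the parent is then the second end of $b$. Branches of $L$ and branches of $O$ are always regarded as distinct objects.

**Lemma 3.1.** *For $T\in\{L,O\}$:*

1. *The branches partition the edges of $T$. Each non-anchor is interior to exactly one branch, and is the top of every other branch containing it. No anchor is interior to a branch.*
2. *Every branch satisfies $\mathrm{ht}(\mathrm{top}(b))\le\|b\|$. Hence its ends are at distance at most $2\|b\|$.*
3. *The pairs of ends of the branches form a spanning tree on $A$.*

*Proof.* Part 1 follows from the construction. For part 2, the foot of $b$ is an anchor below $\mathrm{top}(b)$ at distance $\|b\|$ in $T$. For part 3, contract each set of vertices with a common foot. ∎

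### 3.2 The $r$-division of a band

Fix a *band* $(w,W]$ with $0<w<W$. A branch is *light* if $\|b\|\le w$, *medium* if $w<\|b\|\le W$, and *heavy* if $\|b\|>W$.

A branch $b$ *leans* on its parent if $\mathrm{ht}(\mathrm{top}(b))>w$. In that case neither $b$ nor its parent is light.

A *clustering* is a partition of $A$ into *clusters*, such that any two anchors of a cluster are joined by a sequence of anchors of that cluster with consecutive distances at most $2w$.

The *sites* are the clusters and the non-light branches. A branch *touches* at most four sites:

- the clusters containing its ends;
- itself, if it is not light;
- its parent, if it leans.

A set of branches touches a site if one of its members does.

**Definition 3.2.** An *$r$-division* of the band consists of a clustering and a partition of the light and medium branches of both trees into *regions*, each with at most $r$ medium branches. Its *excess* is
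$$\sum_{\text{sites }y}\max\{0,\ (\text{number of regions touching }y)-1\}.$$

A region may contain any number of light branches.

A site is *exposed* if it is touched by two regions or by a heavy branch. Let $\beta(P)$ be the number of exposed sites touched by the region $P$. Since $k\le2(k-1)$ for $k\ge2$, we have
$$\sum_P\beta(P)\le 2\cdot\text{excess}+4\cdot(\text{number of heavy branches}).\tag{1}$$

### 3.3 Properties of the $r$-divisions

For a region $P$, let $P_L$ and $P_O$ be its sets of medium branches from $L$ and from $O$. Let $\|P_L\|$ and $\|P_O\|$ be their total lengths. The next theorem holds in every graph and does not assume that $L$ is locally optimal. It is proved in Section 6.

**Theorem 3.3 (Exchange).** *For every region $P$ of an $r$-division of $(w,W]$ there is a set $S$ with $|S\,\triangle\,\mathrm{key}(L)|\le10r$ and*
$$\mathrm{mst}(R\cup S)\le\mathrm{cost}(L)-\|P_L\|+\|P_O\|+3w(|P_L|+|P_O|)+2W\beta(P).$$

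We now fix the bands. Let $\rho=e^{190/\varepsilon}$. For $\theta>0$ and $j\in\mathbb Z$, put $w_j=\theta\rho^j$ and $W_j=\rho w_j$. Let $m_j$ be the number of medium branches of the band $(w_j,W_j]$. Let $w(b)$ be the lower limit of the band containing $\|b\|$, with $w(b)=0$ if $\|b\|=0$.

If $\log_\rho\theta$ is uniform in $[0,1)$, then
$$\mathbb E\,w(b)=\|b\|\int_0^1\rho^{-t}\,dt\le\frac{\|b\|}{\ln\rho}.$$
We may therefore fix $\theta$ so that
$$\sum_j w_jm_j=\sum_b w(b)\le \frac{M}{\ln\rho}.\tag{2}$$

**Lemma 3.4.** *Suppose that each band with $m_j>0$ has an $r$-division of excess $x_j$, and that*
$$\sum_j W_jx_j\le M/\rho.\tag{3}$$
*If Algorithm 1 with $s\ge10r$ would stop at $L$, then $\mathrm{cost}(L)\le(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $P$ be a region of band $j$. Theorem 3.3 and the stopping condition give
$$\|P_L\|-\|P_O\|\le 3w_j(|P_L|+|P_O|)+2W_j\beta(P)+\frac{\varepsilon M}{10n}.$$
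The last term can be omitted when $P_L=\emptyset$. Since $L$ has fewer than $n$ branches, it is needed fewer than $n$ times over all bands.

Each branch of positive length is medium in exactly one band. Summing over all regions of all bands and using (1), we get
$$\mathrm{cost}(L)-\mathrm{cost}(O)\le3\sum_bw(b)+4\sum_jW_jx_j+8\sum_b\ \sum_{j:\,W_j<\|b\|}W_j+\frac{\varepsilon M}{10}.$$
The innermost sum is geometric with largest term $w(b)$, so it is at most $2w(b)$. By (2) and (3), the right-hand side is at most
$$\frac{19M}{\ln\rho}+\frac{4M}{\rho}+\frac{\varepsilon M}{10}\le0.3\,\varepsilon M.$$
Hence $\mathrm{cost}(L)\le\frac{1+0.3\varepsilon}{1-0.3\varepsilon}\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

It remains to construct divisions that satisfy (3).

## 4 Steiner trees in minor-free graphs: Proof of Theorem 1.2

We use the weighted separator theorem of Alon, Seymour and Thomas.

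**Theorem 4.1 ([AST90]).** *A $K_h$-minor-free graph on $N$ vertices with nonnegative vertex weights has a set $X$ of at most $h^{3/2}\sqrt N$ vertices whose removal leaves components of at most half the total weight each.*

Fix a band $(w,W]$ with $m$ medium branches. Join the two ends of every light branch of either tree, and take the resulting components of $A$ as clusters. By Lemma 3.1(2) this is a clustering.

Define a graph $J$ on the sites by giving each non-light branch $b$ two edges. The first goes to the cluster of its foot. The second goes to its parent if $b$ leans, and otherwise to the cluster of its other end.

**Lemma 4.2.** *$J$ has no $K_h$ minor.*

*Proof.* We assign each vertex of $L\cup O$ to a site. An anchor goes to its cluster. A non-anchor $x$ lies in only one of the two trees, so it is interior to exactly one branch $b$. It goes to the cluster of $\mathrm{foot}(x)$ if $\mathrm{ht}(x)\le w$. Otherwise it goes to $b$, which is then not light.

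The vertices assigned to a cluster induce a connected subgraph of $G$. Indeed, each is joined to its foot through vertices of height at most $w$ with the same foot. Also, the ends of a light branch $b$ are joined by $b$ followed by the path from $\mathrm{top}(b)$ down to its foot. All heights on this route are at most $w$, so all its vertices are assigned to the cluster of the two ends.

Now walk up a non-light branch $b$. We first meet vertices assigned to the cluster of its foot. Next comes a possibly empty subpath, consisting of all the vertices assigned to $b$. Last comes $\mathrm{top}(b)$, which is assigned to the other endpoint of the second edge of $b$.

Contract each nonempty assigned set. If no vertex is assigned to $b$, then nothing leans on $b$. So $b$ has only its own two edges in $J$, and their other endpoints are equal or adjacent in the contracted graph. Thus $J$ is obtained from a minor of $G$, with loops and parallel edges allowed, by subdividing edges. This creates no $K_h$ minor, since $h\ge4$. ∎

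**Lemma 4.3.** *For every integer $r\ge1$, the band has an $r$-division of excess at most $44h^{3/2}m/\sqrt r$.*

*Proof.* Start with one part containing all medium branches. While some part $Q$ has size $k>r$, split it as follows.

The sites touched by $Q$ induce a subgraph of $J$ with at most $4k$ nodes. Give weight one to the members of $Q$ and weight zero to the other nodes. Theorem 4.1 gives a separator $X$ with $|X|\le2h^{3/2}\sqrt k$. Group the members of $Q$ by the component that contains them, and let each member in $X$ form its own group. Every group has size at most $k/2$. So the groups can be combined into two sets $Q_1,Q_2$, each of size at most $2k/3$.

Consider a site $y\notin X$ touched by both $b_1\in Q_1$ and $b_2\in Q_2$. In $J$, each $b_i$ equals $y$, or is adjacent to $y$, or leans on a parent whose foot is in the cluster $y$. One of these two short routes to $y$ meets $X$, since otherwise $b_1$ and $b_2$ would be in the same group. Hence $y$ is touched by a branch that belongs to $X$.

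Each element of $X$ thus accounts for at most four shared sites, including itself. The split increases the excess by at most $4|X|\le8h^{3/2}\sqrt k$.

Charge $8h^{3/2}/\sqrt k$ to each member of $Q$. The successive split parts containing a given branch shrink by a factor of $2/3$ or better, and all have size above $r$. So the total charge to a branch is at most
$$\frac{8h^{3/2}}{\sqrt r\,\big(1-\sqrt{2/3}\big)}\le\frac{44h^{3/2}}{\sqrt r}.$$

Finally, a light branch touches only one site, a cluster. Put all the light branches of a cluster into one region that already touches it, or into a new region if there is none. This leaves the excess unchanged. ∎

*Proof of Theorem 1.2.* Take $r=\lceil44^2h^3\rho^4\rceil$. By Lemma 4.3 and (2),
$$\sum_jW_jx_j\le\rho^{-2}\sum_j\rho\,w_jm_j\le M/\rho.$$
Lemma 3.4 now applies with $s=10r=h^3\,2^{O(1/\varepsilon)}$. ∎

## 5 Steiner trees in doubling metrics: Proof of Theorem 1.1

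Let $B(x,D)$ denote a closed ball. Doubling dimension at most $d$ means that every ball of $V$ is covered by $2^d$ balls of half its radius. Consequently, for $t\le D$, a ball of radius $D$ contains at most $(4D/t)^d$ points with pairwise distances greater than $t$.

### 5.1 Length at a given resolution

Embed $V$ isometrically in $\ell_\infty^n$, and draw the edges of $O$ as straight segments. Their union $Z$ is connected and contains $A$. For $t>0$, define
$$\varphi(t)=\inf\Big\{\sum_i\mathrm{diam}(U_i)\ :\ U_1,U_2,\dots\text{ is a finite cover of }Z\text{ by sets of diameter at most }t\Big\}.$$
This is the quantity used to define one-dimensional Hausdorff measure. It is nonincreasing in $t$, and $0\le\varphi(t)\le M$.

**Lemma 5.1.** *Let $U\subseteq A$ have pairwise distances greater than $w$. If $U$ is covered by $k$ balls of radius $D\ge w$, then*
$$|U|\,w/4\le\varphi(w/4)-\varphi(3D)+3Dk.$$

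*Proof.* The claim is trivial if $|U|\le1$. Otherwise, take a finite cover of $Z$ by sets of diameter at most $w/4$.

For $y\in U$, consider the sets of the cover that meet $B(y,w/4)$. The distance from $y$ takes every value in $[0,w/4]$ on the connected set $Z$. So these sets have total diameter at least $w/4$. They lie inside $B(y,w/2)$, so no set is considered for two different points of $U$.

Assign each $y\in U$ to one of the $k$ balls that contains it. For each ball, replace the sets considered for its points by their union, which has diameter at most $2D+w\le3D$. The new cover is admissible for $\varphi(3D)$. Its total diameter exceeds the old total by at most $3Dk-|U|w/4$. Taking the infimum over the original cover proves the lemma. ∎

### 5.2 Constructing the division

We use an integer $g\ge2$, a power of two $\lambda\ge4g\rho$, and an integer $\mu\ge g$, all to be fixed later. Set $r=4^d\mu$.

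Fix a band $(w,W]$, where $W=\rho w$, with $m$ medium branches. Let $N\subseteq A$ be a maximal set with pairwise distances greater than $w$. Assign each anchor to a nearest point of $N$, which is within distance $w$. This defines a clustering, and we identify each cluster with its point of $N$.

**Atoms.** We first bundle together branches that lean on one another. Form a forest on the non-light branches, with one edge for each medium branch $b$. This edge joins $b$ to its parent if $b$ leans, and otherwise joins $b$ to a new dummy leaf. Its non-dummy endpoints are exactly the branch sites touched by $b$.

A tree with at least two edges can be split, at a centroid, into two edge-disjoint subtrees that share one node and each have at least a third of the edges. Apply this until no tree has more than $g$ edges. Every tree created by a split has more than $g/3$ edges, so there are at most $3m/g$ splits.

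The medium branches corresponding to the edges of a final tree form an *atom*. Each light branch is an atom by itself. Our regions will be unions of atoms, so branch sites will contribute at most $3m/g$ to the excess.

Two branches that touch the same branch site share an end, namely the foot of that site. By Lemma 3.1(2), the points of $N$ touched by an atom are therefore within distance
$$2gW+2w\le\Lambda:=4gW$$
of one another. Note that $\Lambda\le\lambda w$. Choose one of these points as the *location* of the atom. The *mass* of an atom is its number of medium branches.

**Regions.** We remove regions one at a time. The mass of a ball is the total mass of the remaining atoms located in it.

While the remaining mass exceeds $r$, choose a ball $B(x,D)$ of mass at least $\mu$, with $x\in V$ and with $D\ge\lambda w$ as small as possible. There are two cases.

*Dense step: $D=\lambda w$.* Remove atoms located in this ball, of total mass between $\mu$ and $\mu+g\le r$, and make them a region. The points of $N$ touched by this region lie in $B(x,2\lambda w)$. There are at most $(8\lambda)^d$ of them.

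*Sparse step: $D>\lambda w$.* Here every ball of radius less than $D$ has mass less than $\mu$. So $B(x,2D)$ has mass at most $4^d\mu=r$. Let $\nu=|N\cap B(x,3D)|$. For $t=D,\ D+2\Lambda,\ D+4\Lambda,\dots$ up to $2D$, consider the shells
$$\{y\in N:\ t-\Lambda<\mathrm{dist}(x,y)\le t+\Lambda\}.$$
They are disjoint, they lie in $B(x,3D)$, and there are at least $D/(2\Lambda)$ of them. Choose $t$ whose shell has at most $2\Lambda\nu/D$ points. Make a region of all remaining atoms located in $B(x,t)$. Any point of $N$ touched both by this region and by a later one lies in the shell.

When the loop ends, the remaining atoms form the last region. We have constructed an $r$-division. Each step removes mass at least $\mu$, so there are at most $m/\mu$ steps.

**Lemma 5.2.** *Let $\kappa=16^d$. The division satisfies*
$$W\cdot\mathrm{excess}\le wm\Big(\frac{3\rho}g+\frac{\rho(8\lambda)^d+576\,\kappa g\rho^2}{\mu}\Big)+32\,\kappa g\rho^2\sum_{a\ge\log_2\lambda}\frac{\varphi(w/4)-\varphi(2^{a+5}w)}{2^a}.$$

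*Proof.* The contribution of clusters to the excess is the sum, over all steps, of the number of clusters touched both by the region of that step and by a later region. Hence
$$\mathrm{excess}\le\frac{3m}g+\frac{(8\lambda)^dm}{\mu}+\sum_{\text{sparse steps }i}\frac{2\Lambda\nu_i}{D_i}.\tag{4}$$

For an integer $a\ge\log_2\lambda$, let $I_a$ be the set of sparse steps with $2^aw<D_i\le2^{a+1}w$. Let $B_i$ be the ball of radius $3D_i$ that defines $\nu_i$.

We claim that each $y\in N$ lies in $B_i$ for at most $\kappa$ steps $i\in I_a$. Every such step removes mass at least $\mu$ from $B(y,10\cdot2^aw)$. Just before the first such step, every ball of radius $2^aw$ has mass less than $\mu$. At that time $B(y,10\cdot2^aw)$ therefore has mass less than $\kappa\mu$. This proves the claim.

Apply Lemma 5.1 to $U=N\cap\bigcup_{i\in I_a}B_i$ with radius $6\cdot2^aw$. Since $18\le2^5$, we obtain
$$\sum_{i\in I_a}\nu_i\le\kappa|U|\le\frac{4\kappa}{w}\Big(\varphi(w/4)-\varphi(2^{a+5}w)+18\cdot2^aw\,|I_a|\Big).$$
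For $i\in I_a$ we have $2W\Lambda/D_i\le8g\rho^2w/2^a$. Therefore
$$W\sum_{i\in I_a}\frac{2\Lambda\nu_i}{D_i}\le32\,\kappa g\rho^2\,\frac{\varphi(w/4)-\varphi(2^{a+5}w)}{2^a}+576\,\kappa g\rho^2w\,|I_a|.$$
Sum over $a$, use $\sum_a|I_a|\le m/\mu$, and substitute in (4). ∎

*Proof of Theorem 1.1.* Since $\rho\ge2$, we have $2^{a+5}w_j\le w_{j+a+7}/4$. So for each $a$ the sum over bands telescopes:
$$\sum_j\big(\varphi(w_j/4)-\varphi(2^{a+5}w_j)\big)\le\sum_{j\in\mathbb Z}\big(\varphi(w_j/4)-\varphi(w_{j+a+7}/4)\big)\le(a+7)M.$$
Also $\sum_{a\ge\log_2\lambda}(a+7)2^{-a}=2(\log_2\lambda+8)/\lambda$, and $\sum_jw_jm_j\le M$ by (2). Summing Lemma 5.2 over the bands gives
$$\sum_jW_jx_j\le M\Big(\frac{3\rho}g+\frac{64\,\kappa g\rho^2(\log_2\lambda+8)}{\lambda}+\frac{\rho(8\lambda)^d+576\,\kappa g\rho^2}{\mu}\Big).$$

We make each of the three terms at most $1/(3\rho)$. First take $g=\lceil9\rho^2\rceil$. Then take a large enough $\lambda=2^{O(d)}\rho^{O(1)}$, and then a large enough $\mu=2^{O(d^2)}\rho^{O(d)}$. Now (3) holds, and Lemma 3.4 applies with $s=10\cdot4^d\mu=2^{O(d/\varepsilon+d^2)}$. ∎

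## 6 Exchanging a region: Proof of Theorem 3.3

Write $\beta(P)=\beta_L+\beta_O+\beta_C$, where the three terms count branches of $L$, branches of $O$, and clusters. A *shortcut* is a new edge $xy$ of length $\mathrm{dist}(x,y)$. We turn $L$ into a multigraph $H$ by deleting edges and adding shortcuts. We then read off the set $S$ from $H$.

**Step 1: deletion.** For each $b\in P_L$ that is not exposed, keep the maximal initial subpath of $b$, starting at its foot, of length at most $w$. Delete the remaining edges of $b$. An exposed member of $P_L$ has length at most $W$, so this step saves at least
$$\|P_L\|-w|P_L|-W\beta_L.\tag{5}$$

A branch that leans on a shortened branch $b$ is non-light and touches the unexposed site $b$. It therefore belongs to $P_L$.

It follows that the ends of every branch $c$ of $L$ outside $P_L$ remain connected. The branch $c$ itself is intact. The path from $\mathrm{top}(c)$ down to its foot is also intact. If $c$ does not lean, that path has length at most $w$. If $c$ leans, its parent was not shortened.

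**Step 2: insertion.** Consider each branch $b$ of $O$ that is a site touched by $P$. Mark its foot and the tops of all members of $P_O$ that lean on it. If $b\in P_O$, mark its own top as well. Join consecutive marks along $b$ by shortcuts. In addition, for each $c\in P_O$ that does not lean, add a shortcut from $\mathrm{top}(c)$ to $\mathrm{foot}(\mathrm{top}(c))$. This shortcut has length at most $w$.

The ends of every member of $P_O$ are now connected, and we have used at most $2|P_O|$ shortcuts.

If $b\in P_O$, the shortcuts along $b$ cost at most $\|b\|$. Otherwise $b$ is heavy or lies in another region. Since $b$ touches itself, it is then exposed. By Lemma 3.1(2), all its marks have height at most $W$, so the shortcuts along it cost at most $W$. Thus this step costs at most
$$\|P_O\|+w|P_O|+W\beta_O.\tag{6}$$

**Step 3: repair.** Let $\Gamma$ be the graph on $A$ that joins the ends of every branch of $L$ outside $P_L$, and the ends of every member of $P_O$. Anchors connected in $\Gamma$ are connected in $H$. By Lemma 3.1(3), $\Gamma$ has at most $|P_L|+1$ components.

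Call two anchors *close* if they are the ends of a light branch, or if they lie in one cluster and are at distance at most $2w$. While some close pair lies in two different components of $\Gamma$, add it to $\Gamma$ and add the corresponding shortcut to $H$. Each such shortcut has length at most $2w$. Afterwards every cluster lies inside one component, and so do the two ends of every light branch.

**Claim.** *If $\Gamma$ is still disconnected, then each of its components contains an exposed cluster touched by $P$.*

*Proof.* Suppose that a component $K$ contains no such cluster. Let $K'$ be the union of the clusters in $K$ that are touched by $P$.

By Lemma 3.1(3), some branch of $L$ has exactly one end in $K$. This branch must belong to $P_L$, so $K'\ne\emptyset$.

No cluster in $K'$ is exposed, so every branch with an end in $K'$ belongs to $P$. Every edge of $\Gamma$ either lies inside a cluster or joins the ends of a branch. Hence no edge of $\Gamma$ leaves $K'$, and $K'=K$.

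By Lemma 3.1(3) again, some branch of $O$ has exactly one end in $K$. It belongs to $P$, so it is light or lies in $P_O$. In both cases its ends are in the same component of $\Gamma$, a contradiction. ∎

By the claim and Lemma 3.1(3), we can make $\Gamma$ connected by joining the ends of at most $\beta_C$ members of $P_L$. Add these shortcuts to $H$. Each has length at most $2W$.

Every shortcut of Step 3 merges two components of $\Gamma$, so there are at most $|P_L|$ of them in all. They cost at most
$$2w|P_L|+2W\beta_C.\tag{7}$$

All terminals now lie in one component $C$ of $H$. By (5), (6) and (7), the total length of $H$ is at most the bound stated in the theorem.

**Step 4: the size of the swap.** Step 1 deleted at most $|P_L|$ paths. An interior vertex of such a path is a non-anchor of height greater than $w$. If its degree in $L$ is at least three, it is the top of a branch that leans on a shortened branch. That branch is a member of $P_L$, so there are at most $|P_L|$ such vertices.

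Cut the deleted paths at these vertices. The deleted edges then form $p\le2|P_L|$ paths whose interior vertices are nonterminals of degree two in $L$. The number of shortcuts is $q\le|P_L|+2|P_O|$.

Let $S$ consist of the nonterminals of $C$ that belong to $\mathrm{key}(L)$, or are endpoints of one of the $p$ paths, or are endpoints of a shortcut. Every other nonterminal of $C$ has degree two in $H$. Suppressing these vertices leaves a connected multigraph on $R\cup S$. So $\mathrm{mst}(R\cup S)$ is at most the length of $H$. Moreover, $|S\setminus\mathrm{key}(L)|\le2p+2q$.

A vertex of $\mathrm{key}(L)\setminus S$ lies outside $C$. So it lies in a terminal-free component $Y$ of the forest left by Step 1. All vertices of $Y$ have degree at least two in $L$. The number of edges of $L$ leaving $Y$ is therefore
$$\sum_{y\in Y}\deg_L(y)-2(|Y|-1)>|Y\cap\mathrm{key}(L)|.$$
Each of these edges meets $Y$ at an endpoint of one of the $p$ paths, because the interior vertices of those paths become isolated and are not key vertices. The paths have $2p$ endpoints, counted with multiplicity. Hence $|\mathrm{key}(L)\setminus S|\le2p$.

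Altogether,
$$|S\,\triangle\,\mathrm{key}(L)|\le4p+2q\le10|P_L|+4|P_O|\le10r.\qquad∎$$

## 7 Postponed proofs

### 7.1 Proof of Proposition 2.1

We add a path to a geometrically weighted binary tree of the kind used by Borchers and Du [BD97].

Let $k=\lceil\log_24s\rceil\ge3$, $\eta=1/k$ and $D=2k+1$. Let $B$ be a complete binary tree of depth $D$, whose leaves are the terminals. Put $\alpha(x)=0$ for a leaf, and $\alpha(x)=2^i$ for a vertex $i\ge1$ levels above the leaves. The length of an edge of $B$ is the difference of the values of $\alpha$ at its endpoints. Then $\mathrm{cost}(B)=(D+1)2^D$.

For leaves $y,y'$, let $u(y,y')=(1+\eta)\,\alpha(\mathrm{lca}(y,y'))$. Join consecutive leaves by *rim edges* of length $u(y,y')$. The resulting graph is planar. The rim edges form a Steiner tree $L$ with $\mathrm{key}(L)=\emptyset$ and
$$\mathrm{cost}(L)=(1+\eta)D2^D\ge(1+\eta/2)\,\mathrm{cost}(B).$$
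By Kruskal's algorithm, $L$ is a minimum spanning tree of $R$ under $u$.

**Doubling dimension.** A rim edge can be replaced by a path in $B$ of at most twice its length. So the ball of radius $t$ about $x$ lies in the ball of radius $2t$ of the tree metric.

If $\alpha(x)>4t$, that ball is $\{x\}$, since every edge at $x$ has length at least $\alpha(x)/2$. Otherwise it lies in the subtree of the highest ancestor $z$ of $x$, possibly $x$ itself, with $\alpha(z)\le6t$. Every vertex of that subtree is within $6t/16\le t/2$ of one of the at most 31 vertices in its top five levels. So the doubling dimension is at most 5.

**A distance bound.** Let $y$ be a leaf outside the subtree of a vertex $x$, and let $z=\mathrm{lca}(x,y)$. A path from $x$ to $y$ must leave the subtree of the child of $z$ that contains $x$.

If it leaves through $z$, its length is at least $2\alpha(z)-\alpha(x)\ge\frac32\alpha(z)$. If it leaves by a rim edge, its length is at least $\alpha(x)+(1+\eta)\alpha(z)$. Since $\eta<1/2$,
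$$\mathrm{dist}(x,y)\ge(1+\eta)\alpha(z),\quad\text{strictly if $x$ is not a leaf.}\tag{8}$$

**Degrees.** Let $S$ be a set of at most $s$ nonterminals, and let $T$ be a minimum spanning tree of $R\cup S$ under $\mathrm{dist}$. We show that each $x\in S$ has at most two terminal neighbors in $T$.

Consider first a leaf $y$ that is not below $x$. It can be reached from $x$ by one step of length $\alpha(x)$, followed by rim edges below $\mathrm{lca}(x,y)$. By (8), all these steps are shorter than $\mathrm{dist}(x,y)$. So $xy\notin T$.

Two leaves below the same child of $x$ are both at distance $\alpha(x)$ from $x$. They are joined by rim edges of length at most $(1+\eta)\alpha(x)/2<\alpha(x)$. So they are not both neighbors of $x$.

This proves the bound of two. Since $T$ has fewer than $s$ edges inside $S$, we get $\sum_{x\in S}\deg_T(x)<4s$.

**Local optimality.** Replace each edge of $T$ by its own copy of a shortest path, and cut the resulting tree at every copy of a terminal. Each piece is a single rim edge or is mapped into $B$. The pieces branch only at the original nodes of $S$. So the set $Y$ of terminals of a piece has size at most $4s\le2^k$.

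We claim that each piece costs at least as much as some spanning tree of $Y$ under $u$. This is clear for a rim edge and when $|Y|\le1$.

Otherwise, let $F$ be the set of the $|Y|-1$ lowest common ancestors of distinct leaves in $Y$, and let $z_0$ be the highest of them. The piece costs at least the length of the subtree of $B$ spanning $Y$, which is
$$\alpha(z_0)+\sum_{z\in F}\alpha(z).$$
At most $2^i$ members of $F$ lie $i$ levels below $z_0$, and each has value $2^{-i}\alpha(z_0)$. Since $|F|\le2^k-1$, it follows that $\sum_{z\in F}\alpha(z)\le k\,\alpha(z_0)$. So the piece costs at least $(1+\eta)\sum_{z\in F}\alpha(z)$. This is the $u$-weight of the tree on $Y$ that joins, for each $z\in F$, one leaf of $Y$ from each side of $z$. The claim follows.

The union of these trees over all pieces connects $R$. Hence $\mathrm{mst}(R\cup S)\ge\mathrm{cost}(L)$, and $L$ is $s$-locally optimal. ∎

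### 7.2 Proof of Proposition 2.2

We use the standard encoding of vertex cover as a Steiner tree problem. Let $Q$ be a cubic graph with $q$ vertices and girth greater than $s$. Build a graph $G$ with unit lengths as follows:

- The nonterminals are the elements of $V(Q)\cup E(Q)$.
- One terminal is adjacent to all nonterminals.
- For each of the $3q$ incident pairs $(v,e)$ there is a terminal adjacent to $v$ and to $e$.

For every set $S$ of nonterminals,
$$\mathrm{mst}(R\cup S)=3q+|S|+|\{\text{incident pairs }(v,e):\ v\notin S,\ e\notin S\}|.$$
Taking $S=V(Q)$ shows that $\mathrm{OPT}\le4q$. Taking $S=E(Q)$ gives a tree $L$ of cost $9q/2$ with $\mathrm{key}(L)=E(Q)$.

Consider a swap of size at most $s$ that removes $F\subseteq E(Q)$ and adds $U\subseteq V(Q)$. Each endpoint of an edge of $F$ either lies in $U$ or contributes an uncovered pair. So the cost changes by at least $|V(F)|-|F|$. This is nonnegative, because the girth condition makes $F$ a forest. Thus $L$ is $s$-locally optimal.

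Now take a member of the class that has $G$ as a minor, and enlarge the connected sets of the minor model until they cover all vertices. Give length zero to the edges inside these sets. Give length one to one representative of each edge of $G$, and length $\mathrm{diam}(G)$ to all other edges. Choose one terminal in each set that represents a terminal.

The distance between two vertices now equals the distance in $G$ between the vertices that their sets represent. The tree $L$ lifts to a Steiner tree of the same cost. This tree has a key vertex in each set representing an element of $E(Q)$, and none in the sets representing $V(Q)$. Any swap of size at most $s$ projects to a swap of size at most $s$ in $G$. So the lifted tree is $s$-locally optimal and costs at least $\frac98\mathrm{OPT}$. ∎

## References

- [Aro98] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.
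- [AST90] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.
- [BD97] A. Borchers, D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 1997.
- [BG21] Y. Bartal, L.-A. Gottlieb. Near-linear time approximation schemes for Steiner tree and forest in low-dimensional spaces. *STOC*, 2021. arXiv:1904.03611.
- [BGK16] Y. Bartal, L.-A. Gottlieb, R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. *SIAM J. Comput.*, 2016.
- [BGRS13] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM*, 2013.
- [BKM09] G. Borradaile, P. N. Klein, C. Mathieu. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. *ACM Trans. Algorithms*, 2009.
- [BP89] M. Bern, P. Plassmann. The Steiner problem with edge lengths 1 and 2. *Inform. Process. Lett.*, 1989.
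- [CH12] T. M. Chan, S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.*, 2012.
- [CHJ18] T.-H. H. Chan, S. Hu, S. H.-C. Jiang. A PTAS for the Steiner forest problem in doubling metrics. *SIAM J. Comput.*, 2018.
- [CKM16] V. Cohen-Addad, P. N. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *FOCS*, 2016. arXiv:1603.09535.
- [CM15] V. Cohen-Addad, C. Mathieu. Effectiveness of local search for geometric optimization. *SoCG*, 2015. arXiv:1410.0553.
- [Fre87] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*, 1987.
- [FRS16] Z. Friggstad, M. Rezapour, M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *FOCS*, 2016.
- [G+18] M. Groß, A. Gupta, A. Kumar, J. Matuschke, D. R. Schmidt, M. Schmidt, J. Verschae. A local-search algorithm for Steiner forest. *ITCS*, 2018. arXiv:1707.02753.
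- [Har11] S. Har-Peled. A simple proof of the existence of a planar separator. arXiv, 2011.
- [KR92] A. B. Kahng, G. Robins. A new class of iterative Steiner tree heuristics with good performance. *IEEE Trans. CAD*, 1992.
- [Le26] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.
- [LSV13] J. Lee, M. Sviridenko, J. Vondrák. Matroid matching: the power of local search. *SIAM J. Comput.*, 2013.
- [Min90] M. Minoux. Efficient greedy heuristics for Steiner tree problems using reoptimization and supermodularity. *INFOR*, 1990.
- [Mit99] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.*, 1999.
- [MR10] N. H. Mustafa, S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.*, 2010.
- [ST25] N. Singer, T. Thiery. Better approximation for weighted $k$-matroid intersection. *STOC*, 2025.
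- [TZ22] V. Traub, R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. *SODA*, 2022.
- [UW12] E. Uchoa, R. F. Werneck. Fast local search for the Steiner problem in graphs. *ACM J. Exp. Algorithmics*, 2012.
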